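# BOUNDARY POINTS OF THE COMPLETELY POSITIVE CONE WITH ALMOST POSITIVE FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonnegative matrix with $n$ rows and rank $n$. It is known that $AA^T$ lies in the interior of the completely positive cone if $A$ has a positive column. We show that this hypothesis can hardly be relaxed. There is a constant $c>0$ such that, for all large $n$, the matrix $AA^T$ can lie on the boundary although any $\lceil n-n^{1-c}\rceil$ rows of $A$ are simultaneously positive in some column. Previously known examples reach about $n/2$ rows. The bound is asymptotically optimal: the same condition for at least $n-\log_2 n+1$ rows forces $AA^T$ into the interior.

**Key words.** Completely positive matrices, Copositive matrices, Zero patterns, Hypergraph containers.

**AMS subject classifications.** 15B48, 15A23, 05C65.

## 1. Introduction

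The completely positive cone consists of the matrices $AA^T$ with $A$ entrywise nonnegative; see [3] for its theory. Many nonconvex quadratic problems are linear problems over this cone [5]. One would therefore like to tell from a factor $A$ whether $AA^T$ is an interior point.

Dür and Still [9] proved that the interior points are the matrices having a factor $A=[A_1|A_2]$ with $A_1>0$ nonsingular and $A_2\ge0$. Dickinson [6] showed that a nonnegative factor of full row rank with one positive column is enough. On the other hand, Example 2.2 of [9] is a nonnegative factor of full row rank with $AA^T>0$ which gives a boundary point.

These conditions are the two ends of a scale. Call $A\geq 0$ *$k$-wise positive* if for any $k$ rows there is a column in which all of them are positive. For a matrix with $n$ rows, $2$-wise positivity means $AA^T>0$, and $n$-wise positivity means that some column is positive. Let $\kappa(n)$ be the least $k$ such that $AA^T$ is an interior point for every $k$-wise positive $A$ with $n$ rows and rank $n$. Thus $\kappa(n)$ measures how far the positivity hypothesis in [6, 9] can be weakened.

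The best bounds that we can extract from the literature are
$$\lceil n/2\rceil\le\kappa(n)\le n-1\qquad(n\ge5).$$
The lower one comes from Hildebrand's generalizations of the Horn matrix [11], and the upper one from [7, Corollary 4.14]. We prove that there is an absolute constant $c>0$ such that
$$n-n^{1-c}<\kappa(n)<n-\log_2 n+2\qquad\text{for all large }n. \tag{1.1}$$
In particular $\kappa(n)/n\to1$, so no fixed fraction of the rows suffices. Our value of $c$ is tiny, and the exact order of $n-\kappa(n)$ remains open.

The main part is the lower bound. We need a hypergraph without large independent sets whose edges are the sets of vanishing entries of zeros of one copositive matrix. Dobbins and Lee [8] recently found hypergraphs without large independent sets among the facets of polytopes; their construction does not give copositive matrices and is not used here. From Balogh and Solymosi [2] we borrow the idea of thinning a configuration of points and lines at random and controlling the result with hypergraph containers [1, 14]. Lemma 3.1 uses a Fourier argument of the kind found in [4, 12].

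Our notation is as follows:

- $\mathcal{CP}$ and $\mathcal{COP}$ are the cones of completely positive and of copositive matrices;
- $[n]=\{1,\dots,n\}$, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_B$ is the indicator of a set $B$;
- $|\cdot|$ denotes cardinality or the Euclidean norm;
- a *zero* of $X\in\mathcal{COP}$ is a nonzero $u\ge0$ with $u^TXu=0$.

By duality [9, (1.1)], $AA^T$ is a boundary point of $\mathcal{CP}$ if and only if the nonzero columns of $A$ are zeros of some nonzero $X\in\mathcal{COP}$. The principal submatrix of $X$ on the support of a zero is positive semidefinite [10, Lemma 2.3].

The next section proves the upper bound in (1.1). Section 3 constructs the hypergraph, and Section 4 the copositive matrix.

## 2. Zeros with Large Supports

We first show that the rank condition can always be met by adding columns.

**LEMMA 2.1.** *Let $X\in\mathcal{COP}$ have order $n$ and not be positive semidefinite. Any finitely many zeros of $X$ are among the columns of a matrix $A\ge0$ of rank $n$ with $AA^T\notin\operatorname{int}(\mathcal{CP})$.*

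*Proof.* The positive semidefinite $P$ with $X-P\in\mathcal{COP}$ form a compact set. Choose one of maximal trace and put $X'=X-P$. Then $X'\neq0$, and every zero of $X$ is a zero of $X'$.

By [10, Lemma 4.3], if $w\ne0$ is orthogonal to all zeros of $X'$, then $X'-\gamma ww^T\in\mathcal{COP}$ for some $\gamma>0$. This would contradict maximality, so the zeros of $X'$ span $\mathbb R^n$. Append a basis of such zeros to the given ones. $\square$

**EXAMPLE 2.2.** For every $n\ge5$, Hildebrand [11] constructs a copositive matrix which is not positive semidefinite and which has, for each cyclically adjacent pair of indices, a zero vanishing exactly on that pair. Any $\lfloor n/2\rfloor+1$ indices contain such a pair. Hence Lemma 2.1 gives $\kappa(n)\ge\lceil n/2\rceil$.

**THEOREM 2.3.** *Let $A\ge0$ have $n$ rows and rank $n$. If $A$ is $k$-wise positive, where $k\le n$ and $2^{n-k}\le k$, then $AA^T\in\operatorname{int}(\mathcal{CP})$. In particular, this holds if $n-\log_2n+1\le k\le n$.*

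*Proof.* Suppose that the nonzero columns of $A$ are zeros of a nonzero $X\in\mathcal{COP}$. Let $l\ge k$ be the largest number such that any $l$ indices lie in the support of a zero of $X$. If $l=n$, then $X$ is positive semidefinite, so $XA=0$ and $X=0$. Hence $l<n$, and some set $I$ of $l+1$ indices lies in no such support.

For each $j\in I$ there is a zero $u_j$ with support $(I\setminus\{j\})\cup R_j$, where $R_j\subseteq[n]\setminus I$. Since $|I|>k\ge2\cdot2^{n-l-1}$, three of the sets $R_j$ coincide, say $R_1=R_2=R_3=R$.

For $1\le i<j\le3$, the vector $u_i+u_j$ is positive on $I$ and so is not a zero. Therefore $u_i^TXu_j>0$. The matrix $(u_i^TXu_j)_{i,j\le3}$ has trace zero and positive determinant, hence two negative eigenvalues. So the principal submatrix of $X$ on $I\cup R$ has at least two negative eigenvalues. But deleting one index from $I\cup R$ leaves the support of $u_1$, on which $X$ is positive semidefinite. This contradicts interlacing. $\square$

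## 3. Construction of a Zero Pattern

Let $K$ be a sufficiently large integer. All implied constants are absolute. Put
$$\delta=K^{-1/9},\qquad\varepsilon=K^{-740},\qquad\lambda=\frac1{3K^2}.$$
To $t=(\theta,\sigma_1,\sigma_2,\tau)\in[K]^4$ we attach the vector
$$\varphi=(1,\ \theta,\ \theta^2,\ \sigma_1,\ \theta\sigma_1,\ \sigma_2,\ \theta\sigma_2,\ \tau)\in\mathbb Z^8,$$
which satisfies $|\lambda\varphi|\le1$. Divide $[0,1]^{60}$ into cubical cells of side $\varepsilon^4/K$, and let $\Lambda$ be the set of their centres. Put $\Theta=[K]^4\times\Lambda$ and $N=|\Theta|=K^{O(1)}$. Note that $N\ge\varepsilon^{-240}$.

A set of eight elements $(t_i,x_i)\in\Theta$ is called *good* if

(i) the $\theta_i$ are distinct and the $\varphi_i$ are linearly independent;

(ii) $\big|\,|x_i-x_j|^2-\lambda^2|\varphi_i-\varphi_j|^2+\varepsilon\,\big|\le\varepsilon^4$ for all $i\neq j$.

So the $x_i$ form a slightly contracted copy of the simplex with vertices $\lambda\varphi_i$. The contraction will supply positive definiteness in Lemma 4.2.

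**LEMMA 3.1.** *There are $O(\varepsilon^{112}N^8)$ good sets. Every $S\subseteq\Theta$ with $|S|\ge\delta N$ contains at least $K^{-730}\varepsilon^{112}N^8$ of them.*

*Proof.* Let $E_1,\dots,E_8\subseteq[0,1]^{60}$ be measurable. Let $\mu$ be the image of Lebesgue measure on $\prod E_i$ under the map
$$Q(x_1,\dots,x_8)=(|x_i-x_j|^2)_{i<j}\in\mathbb R^{28}.$$
To estimate $\hat\mu(\xi)$, choose a pair $i<j$ with $|\xi_{ij}|$ maximal and fix the other six points. The remaining integral has the form
$$\iint f(x)g(y)\,e^{2\sqrt{-1}\,\xi_{ij}\,x\cdot y}\,dx\,dy,\qquad\|f\|_2,\|g\|_2\le1.$$
By Plancherel's theorem and the Cauchy–Schwarz inequality it is $O(|\xi|^{-30})$. Thus $(1+|\xi|)\hat\mu(\xi)$ is integrable on $\mathbb R^{28}$. So $\mu$ has a density $h$ whose supremum and Lipschitz constant are $O(1)$, uniformly in the $E_i$.

Moving points to the centres of their cells changes $Q$ by $O(\varepsilon^4/K)$. Taking all $E_i=[0,1]^{60}$, we see that for fixed $t_1,\dots,t_8$ condition (ii) holds for a proportion $O((\varepsilon^4)^{28})$ of $\Lambda^8$. This proves the first assertion.

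For $v=(v_1,\dots,v_8)$ with $v_i\in\mathbb R^{60}$, put
$$J(v)=\iint\prod_{i=1}^8\mathbf 1_{E_i}(z+Rv_i)\,dz\,dR\ \le1,$$
where $dR$ is the Haar probability measure on the orthogonal group. Let $\Gamma(v)$ be the Gram determinant of $v_1-v_8,\dots,v_7-v_8$. The Gram matrix of these vectors depends linearly and bijectively on $Q(v)$. The Wishart change of variables [13, Theorem 2.1.14] therefore gives
$$h(Q(v))=c_0\,\Gamma(v)^{26}J(v)\qquad\text{if }\Gamma(v)>0, \tag{3.1}$$
with an absolute constant $c_0>0$. The identity holds at all such $v$ because both sides are continuous.

Now let $|S|\geq\delta N$, and let $E(t)$ be the union of the cells whose centres $x$ satisfy $(t,x)\in S$. For a tuple $(t_1,\dots,t_8)$ we take $E_i=E(t_i)$ and $v_i=\lambda\varphi_i\in\mathbb R^8\subset\mathbb R^{60}$. The mean of $J$ over all tuples is $\iint\Psi^8\,dz\,dR$, where
$$\Psi(z,R)=K^{-4}\sum_t\mathbf 1_{E(t)}(z+\lambda R\varphi(t)).$$
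The function $\Psi$ vanishes unless $z\in[-1,2]^{60}$, and its integral is at least $\delta$. By Hölder's inequality the mean of $J$ is at least $2\gamma$, where $2\gamma=3^{-420}K^{-8/9}$.

The coordinates of $\varphi$ are distinct monomials, so $\det(\varphi_1,\dots,\varphi_8)$ is a nonzero polynomial of bounded degree. By the Schwartz–Zippel lemma, (i) fails only for a proportion $O(1/K)$ of the tuples. Hence a proportion at least $\gamma/2$ of them satisfy both (i) and $J\ge\gamma$.

For such a tuple, integrality of the $\varphi_i$ gives $\Gamma(v)\ge\lambda^{14}$. By (3.1),
$$h(Q(v))\ge c_0\lambda^{364}\gamma\ge2K^{-729}.$$
By the Lipschitz bound, $h\ge K^{-729}$ on the cube of side $\varepsilon^4$ centred at $Q(v)-\varepsilon\mathbf 1$. If a point of $\prod E_i$ is mapped into this cube, then the centres of its cells satisfy (ii). So $S$ contains at least $(\gamma/2)K^{-729}\varepsilon^{112}N^8/8!$ good sets, which is enough. $\square$

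We will use the container theorem in the following form. It is a special case of [14, Corollary 3.6], since the hypothesis makes the co-degree function of that paper $O(\varepsilon^2)$. A set of vertices is *independent* if it contains no edge.

**THEOREM 3.2** (Saxton and Thomason). *Let $G$ be an $8$-uniform hypergraph on $\Omega$ with $e(G)>0$ edges and average degree $d$. Let $\varepsilon>0$ be smaller than a suitable absolute constant, and let $0<\rho\le1/2$. Suppose that, for $2\le j\le8$, any $j$ vertices lie in at most $\varepsilon^2\rho^{j-1}d$ edges. Then there is a family $\mathcal C$ of subsets of $\Omega$ such that every independent set lies in a member of $\mathcal C$, every member contains at most $\varepsilon\,e(G)$ edges, and*
$$\log|\mathcal C|=O\big(\rho|\Omega|\log(1/\varepsilon)\log(1/\rho)\big).$$

The elements of $\Theta\times\mathbb Z^2$ are called *points*. Write $\pi=(1,\theta)^T$. Each symmetric integer $2\times2$ matrix $M$ defines a *line*
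$$L_M=\{((t,x),M\pi):(t,x)\in\Theta\},$$
which is a copy of $\Theta$. Two points with different values of $\theta$ lie on at most one line.

**LEMMA 3.3.** *There are a set $V$ of points and a family $\mathcal T$ of $8$-element subsets of $V$ such that:*

(a) *$|V|\ge K^2$ and $|V|+|\mathcal T|\le K^{O(1)}$;*

(b) *each $T\in\mathcal T$ equals $V\cap L_M$ for some $M$ and projects onto a good set;*

(c) *each point lies in at most $K^8\varepsilon^{-2}$ members of $\mathcal T$;*

(d) *each subset of $V$ with more than $12\delta|V|$ elements contains a member of $\mathcal T$.*

*Proof.* Put $D=N^{200}$. We use only the $D^6$ lines with $M_{11}\in[D^3]$, $M_{12}\in[D^2]$ and $M_{22}\in[D]$. They lie in
$$\Omega=\Theta\times[D^3+KD^2]\times[D^2+KD],\qquad|\Omega|=(1+K/D)^2ND^5.$$
Each point is on at most $D$ of them, because the point and $M_{22}$ determine $M$.

Let $G$ be the hypergraph on $\Omega$ whose edges are the copies of the good sets on these lines. If there are $g$ good sets, then $e(G)=gD^6$. Since $1\le g\le N^8/8!$, the average degree satisfies $D/N\le d\le DN^7$.

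Let $S\subseteq\Omega$ with $|S|\ge3\delta|\Omega|$. Then
$$\sum_M|S\cap L_M|\ge ND^6-D(1-3\delta)|\Omega|\ge2\delta ND^6.$$
So at least $\delta D^6$ lines contain $\delta N$ or more points of $S$. By Lemma 3.1, $S$ contains at least $K^{-732}e(G)>\varepsilon\,e(G)$ edges.

Put $\rho=(\varepsilon^2d)^{-1/7}\le N^{-28}$. Eight points lie in at most $1=\varepsilon^2\rho^7d$ edges. For $2\le j\le7$, any $j$ points lie in at most $N^6\le1/\rho\le\varepsilon^2\rho^{j-1}d$ edges. Thus Theorem 3.2 applies. By the previous paragraph every member of $\mathcal C$ has fewer than $3\delta|\Omega|$ elements. Moreover, $\log|\mathcal C|=O(\rho|\Omega|\log^2K)$.

Form $V_0\subseteq\Omega$ by keeping each point independently with probability $p=K\rho\le N^{-27}$. Put $\nu=p|\Omega|$, so that $\nu\ge D^4$. By Chernoff's bound, a given member of $\mathcal C$ contains $6\delta\nu$ or more points of $V_0$ with probability at most
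$$e^{-\delta\nu}=\exp(-K^{8/9}\rho|\Omega|).$$
Hence, with probability tending to one as $K\to\infty$, we have $|V_0|\ge3\nu/4$ and all independent subsets of $V_0$ have fewer than $6\delta\nu$ elements.

We delete two kinds of points from $V_0$.

The first kind are those lying in more than $K^8\varepsilon^{-2}$ edges inside $V_0$. The expected sum of the degrees inside $V_0$ is $p^7d\nu=K^7\varepsilon^{-2}\nu$. So the expected number of these points is at most $\nu/K$.

The second kind are those lying on one of our lines that contains at least nine points of $V_0$. Since $Dp^7\le K^7\varepsilon^{-2}N\le N^2$, their expected number is at most
$$D^6N(Np)^9\le\nu DN^9p^8\le\nu N^{-16}.$$

By Markov's inequality there is an outcome, with the properties above, in which the remaining set $V$ has $|V|\ge\nu/2$. Let $\mathcal T$ consist of the edges of $G$ inside $V$. Then (a)–(d) hold. $\square$

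## 4. Realization of the Pattern on the Boundary of $\mathcal{CP}$

Take $V$ and $\mathcal T$ from Lemma 3.3, and let $m\ge1$. Put
$$I=V\times[m],\qquad r=|\mathcal T|+8Km.$$
The sets $B=T\times\{j\}$ with $T\in\mathcal T$ and $j\in[m]$ are called *blocks*. An index $i\in I$ carries the data $\theta$, $\sigma=(\sigma_1,\sigma_2)^T$, $\tau$, $\varphi$, $\pi$ and $x$, a position $b\in\mathbb Z^2$, and a copy number $j$. Primes refer to a second index $i'$.

We shall build a matrix $Y$ indexed by $I$ which vanishes on all blocks and is the sum of a positive definite matrix and a Gram matrix for a form of inertia $(8,8)$. This will give copositivity near the desired zeros. A further $r$ variables will take care of the rest of the orthant. We use $m$ copies of $V$ in order to make $r$ small compared with $|I|$.

**LEMMA 4.1.** *There are a $16$-dimensional real space $U$ with a symmetric bilinear form $\langle\cdot,\cdot\rangle$ of inertia $(8,8)$, vectors $y_i\in U$ for $i\in I$, and linear maps*
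$$\Phi:U\to\mathbb R^8,\qquad F:\mathbb R^r\to U,\qquad H:\mathbb R^r\to\mathbb R^{8K}$$
*with the following properties, where $z_B=\sum_{i\in B}y_i$ for a block $B$:*

(a) *$\Phi y_i=\varphi_i$ for all $i$;*

(b) *$\langle y_i,y_{i'}\rangle=0$ for $i,i'\in B$, and $\langle y_i,z_B\rangle>0$ for $i\notin B$;*

(c) *each $z_B$ equals $Fa$ for some $a\ge0$ with $Ha=0$;*

(d) *if $0\ne a\ge0$, $Ha=0$ and $\langle Fa,Fa\rangle\le0$, then $Fa$ is a positive multiple of some $z_B$.*

*Proof.* Let $U$ consist of the tuples $\xi=(P_1,P_2,P_3,P_4,s_1,s_2)$ of four $2\times2$ matrices, with $P_1$ and $P_2$ symmetric, and two scalars. Define
$$\langle\xi,\xi'\rangle=\operatorname{trace}(P_1P_2'+P_2P_1'-P_3P_4'-P_4P_3')-s_1s_2'-s_2s_1'.$$
The coordinates $(P_1,P_3,s_1)$ and $(P_2,P_4,s_2)$ give two $8$-dimensional totally isotropic subspaces which are paired nondegenerately. So the inertia is $(8,8)$.

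With $\tilde b=b+\lambda\sigma$, $\tilde\jmath=j+\lambda\tau$ and $E=\operatorname{diag}(1,0)$, put
$$y_i=\Big(\pi\pi^T,\ \tfrac12(b\tilde b^T+\tilde bb^T)+j\tilde\jmath E,\ \pi b^T,\ \pi\tilde b^T,\ j,\ \tilde\jmath\Big).$$
The entries of $P_1$, $(P_4-P_3)/\lambda$ and $(s_2-s_1)/\lambda$ at $y_i$ are the coordinates of $\varphi_i$. This defines $\Phi$ and proves (a).

Multiplying out gives
$$\langle y_i,y_{i'}\rangle=(\pi\cdot b'-b\cdot\pi')(\pi\cdot\tilde b'-\tilde b\cdot\pi')+(j-j')(\tilde\jmath-\tilde\jmath').$$
In each product the first factor is an integer, and the second differs from it by at most $\lambda(K+K^2)<1$. Hence $\langle y_i,y_{i'}\rangle\ge0$, with equality exactly when $j=j'$ and $\pi\cdot b'=b\cdot\pi'$.

Let $B=T\times\{j'\}$ with $T=V\cap L_M$. For $i'\in B$ we have $b'=M\pi'$. As $M$ is symmetric,
$$\pi\cdot b'-b\cdot\pi'=(M\pi-b)\cdot\pi'.$$
The vectors $\pi'$ with $i'\in B$ span $\mathbb R^2$. So $y_i$ is orthogonal to all $y_{i'}$ with $i'\in B$ if and only if $j=j'$ and $b=M\pi$. By Lemma 3.3(b), this means $i\in B$. This proves (b).

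For $T\in\mathcal T$, let $s(T)\in[8K]$ be the sum of the values of $\tau$ on $T$. From the formula for $y_i$,
$$z_{T\times\{j\}}=f_T+f_{s(T),j},\qquad f_{s,j}=\big(0,\ (8j^2+\lambda js)E,\ 0,\ 0,\ 8j,\ 8j\big),$$
where $f_T$ does not depend on $j$. Denote the coordinates of $a\in\mathbb R^r$ by $a_T$ and $a_{s,j}$, with $T\in\mathcal T$, $s\in[8K]$ and $j\in[m]$. Define
$$Fa=\sum_Ta_Tf_T+\sum_{s,j}a_{s,j}f_{s,j},\qquad(Ha)_s=\sum_{T:\,s(T)=s}a_T-\sum_ja_{s,j}.$$
For (c), take $a_T=a_{s(T),j}=1$ and all other coordinates zero.

For (d), put $\mu_s=\sum_ja_{s,j}$. If $0\neq a\ge0$ and $Ha=0$, then
$$Fa=\sum_{T:\,\mu_{s(T)}>0}\ \sum_j\frac{a_Ta_{s(T),j}}{\mu_{s(T)}}\,z_{T\times\{j\}},$$
and not all coefficients vanish. By (b), $\langle z_B,z_B\rangle=0$, and $\langle z_B,z_{B'}\rangle>0$ for $B\ne B'$. So $\langle Fa,Fa\rangle\le0$ is possible only if a single block occurs. $\square$

**LEMMA 4.2.** *There are a symmetric matrix $Z$ indexed by $I$ and a number $\beta>0$ such that $Z$ vanishes on $B\times B$ for every block $B$, and the matrix $W$ with entries $W_{ii'}=Z_{ii'}+\beta\,\varphi_i\cdot\varphi_{i'}$ is positive definite.*

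*Proof.* Let $Z^0$ have zero diagonal and off-diagonal entries
$$Z^0_{ii'}=\lambda^2|\varphi_i-\varphi_{i'}|^2-|x_i-x_{i'}|^2-\varepsilon.$$
Suppose that $\sum w_i\varphi_i=0$. Then also $\sum w_i=0$, and hence
$$w^TZ^0w=\varepsilon|w|^2+2\Big|\sum w_ix_i\Big|^2\ge\varepsilon|w|^2.$$

Obtain $Z$ from $Z^0$ by replacing the entries within blocks by zero. By (ii) and Lemma 3.3(c), this changes at most $7K^8\varepsilon^{-2}$ entries in each row, each by at most $\varepsilon^4$. So the spectral norm of $Z-Z^0$ is at most $7K^8\varepsilon^2<\varepsilon$.

Thus $Z$ is positive definite on the subspace $\sum w_i\varphi_i=0$. By Finsler's lemma, $W$ is positive definite for large $\beta$. $\square$

**PROPOSITION 4.3.** *There is a copositive matrix of order $|I|+r$ which is not positive semidefinite and which has, for every block $B$, a zero whose vanishing entries are exactly those indexed by $B$.*

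*Proof.* Let $\eta>0$ be small, depending on all the data fixed so far. Put
$$\langle\xi,\xi'\rangle_\eta=\langle\xi,\xi'\rangle-\eta\beta\,\Phi\xi\cdot\Phi\xi',\qquad\ell(\xi)=(\langle y_i,\xi\rangle_\eta)_{i\in I},$$
and
$$Y_{ii'}=\langle y_i,y_{i'}\rangle_\eta+\eta W_{ii'}=\langle y_i,y_{i'}\rangle+\eta Z_{ii'}.$$
Then $Y$ vanishes on $B\times B$ for every block $B$. For small $\eta$, Lemma 4.1(b) gives $(Y\mathbf 1_B)_i>0$ for all $i\notin B$.

For $a\in\mathbb R^r$ write $\bar a=a-\eta(\mathbf 1^Ta)\mathbf 1$ and $\xi=F\bar a$. We define a quadratic form on $\mathbb R^I\times\mathbb R^r$ by
$$q(u,a)=\langle\xi,\xi\rangle_\eta+\eta^{-1}|H\bar a|^2+\eta^{-1}(u-\ell(\xi))^TW^{-1}(u-\ell(\xi)),$$
and show that its matrix has the required properties.

[*Copositivity*]: Fix an $8$-dimensional subspace $U_+$ on which $\langle\cdot,\cdot\rangle$ is positive definite. For small $\eta$, the form $\langle\cdot,\cdot\rangle_\eta$ is positive definite on $U_+$ as well.

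For a block $B$, the vectors $y_i$ with $i\in B$ are linearly independent, by (i) and Lemma 4.1(a). By Lemma 4.1(b) their span is totally isotropic for $\langle\cdot,\cdot\rangle$, so it is a complement of $U_+$. Therefore
$$\mathcal O_B=\Big\{\sum_{i\in B}w_iy_i+\zeta:\ w_i>0,\ \zeta\in U_+\Big\}$$
is an open cone. It contains $z_B$ and does not depend on $\eta$.

We claim that for small $\eta$, every $a\ge0$ satisfies
$$\langle\xi,\xi\rangle_\eta+\eta^{-1}|H\bar a|^2\ge0\qquad\text{or}\qquad\xi\in\bigcup_B\mathcal O_B. \tag{4.1}$$
Otherwise there are counterexamples with $\eta\to0$, which we may normalize by $\mathbf 1^Ta=1$ and assume to converge to some $a^*$. Along this sequence $|H\bar a|^2=O(\eta)$ and $\langle\xi,\xi\rangle_\eta<0$. Hence $Ha^*=0$ and $\langle Fa^*,Fa^*\rangle\le0$. By Lemma 4.1(d), $Fa^*$ lies in some $\mathcal O_B$. Since $\mathcal O_B$ is open, it eventually contains $\xi$, a contradiction.

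Now let $u\ge0$ and $a\ge0$. In the first case of (4.1) we have $q(u,a)\ge0$, because $W$ is positive definite.

In the second case, write $\xi=y+\zeta$ with $\zeta\in U_+$ and $y=\sum w_iy_i$, where $w\ge0$ is supported on a block. For every vector $v$,
$$\eta^{-1}v^TW^{-1}v\ge2w^Tv-\eta\,w^TWw.$$
Apply this with $v=u-\ell(\xi)$, and use $w^Tu\ge0$ and $w^T\ell(\xi)=\langle y,\xi\rangle_\eta$. We obtain
$$q(u,a)\ge\langle\xi,\xi\rangle_\eta-2\langle y,\xi\rangle_\eta-\eta\,w^TWw=\langle\zeta,\zeta\rangle_\eta-w^TYw=\langle\zeta,\zeta\rangle_\eta\ge0.$$

[*Zeros*]: Given a block $B$, choose $a^0\ge0$ with $Fa^0=z_B$ and $Ha^0=0$. As $z_B\neq0$, we have $a^0\neq0$. For $\eta<1/r$ put
$$a=a^0+\frac{\eta\,\mathbf 1^Ta^0}{1-r\eta}\,\mathbf 1>0,\qquad u=Y\mathbf 1_B=\ell(z_B)+\eta W\mathbf 1_B.$$
Then $\bar a=a^0$, and
$$q(u,a)=\langle z_B,z_B\rangle_\eta+\eta\,\mathbf 1_B^TW\mathbf 1_B=\mathbf 1_B^TY\mathbf 1_B=0.$$
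The vector $(u,a)$ vanishes on $B$ and is positive elsewhere.

Finally, the gradient of $q$ with respect to $u$ at this zero is $2\cdot\mathbf 1_B\ne0$. So $q$ is not positive semidefinite. $\square$

We can now prove the lower bound in (1.1).

**THEOREM 4.4.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some matrix $A\ge0$ with $n$ rows and rank $n$ is $\lceil n-n^{1-c}\rceil$-wise positive, while $AA^T$ lies on the boundary of $\mathcal{CP}$. The columns witnessing this positivity can be taken to have exactly eight zero entries each.*

*Proof.* By Lemma 3.3(a), there is an absolute constant $C$ with $|V|+|\mathcal T|+8K\le K^C$. Given $n$, choose
$$K=\lfloor n^{1/(C+1)}\rfloor,\qquad m=\Big\lfloor\frac{n-|\mathcal T|}{|V|+8K}\Big\rfloor\ge1.$$
Then $|I|+r\le n$. Pad the matrix of Proposition 4.3 with zero rows and columns to order $n$, and pad its zeros with ones. Lemma 2.1 gives a matrix $A\ge0$ of rank $n$, with $AA^T$ on the boundary, which has for each block a column vanishing exactly on that block.

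Since $|V|\ge K^2$, the number of rows outside $I$ is at most $8Km+K^C\le9n/K$. By Lemma 3.3(d), a set of rows containing no block therefore has at most
$$12\delta m|V|+9n/K\le21\,nK^{-1/9}$$
elements. With $c=1/(10(C+1))$, this is less than $\lfloor n^{1-c}\rfloor$ for large $n$.

Consequently, the complement of any $\lceil n-n^{1-c}\rceil$ rows contains a block. The column belonging to that block is positive in all of these rows. $\square$
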